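# A short proof of convergence for persistent homology based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrière, Chazal, Glisse, Ike and Kannan proved that stochastic subgradient descent on a definable, locally Lipschitz loss built from persistence diagrams almost surely has convergent loss values and only critical limit points. Their proof invokes a general theorem that rests on Whitney stratifications and on approximation by a differential inclusion. We give a short, self-contained proof that needs neither. Near a non-critical point, the loss satisfies an analogue of the subgradient inequality for convex functions, provided the base point is moved slightly downhill. The textbook distance computation for the convex subgradient method then applies directly to the iterates. Beyond elementary analysis and convexity, we use only the monotonicity theorem, definable choice, and the convergence of $L^2$-bounded martingales.

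## 1 Introduction

Losses that depend on persistence diagrams are used to impose topological constraints on point clouds, images and learned representations; see the survey [CILN26]. Such losses are usually neither smooth nor convex. The basic guarantee for minimizing them is Theorem 4.2 of [CCG+20]. It says that for a definable, locally Lipschitz loss, under standard assumptions, the loss converges along stochastic subgradient descent and all limit points are critical.

The proof in [CCG+20] checks definability and then applies Corollary 5.9 of [DDKL20], which contains the difficulty. There, Whitney stratifications and the projection formula of [BDLS07] yield a chain rule along absolutely continuous curves and a Sard theorem. The interpolated iterates are shown to approach solutions of a differential inclusion, following [BHS05, DR18]. A level-crossing argument finally carries descent from these solutions back to the iterates.

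An older line of work is the closest to ours. Norkin [Nor80] introduced functions satisfying a semismoothness estimate, and subgradient methods for them are analyzed in [MGN87, EN98] by the method of Nurminski [Nur79], under a hypothesis on the critical values. A second proof of the theorem can be assembled from that analysis, the semismoothness of definable functions [BDL09, DD21], and the Sard theorem of [BDLS07]. Its descent step relies on an auxiliary averaging lemma, which finds an index where the current subgradient correlates with a weighted mean of the preceding ones.¹ More recent discrete analyses obtain rates, at the cost of Lipschitz stratifications [CS26].

**Contributions and organization of the article.** We prove the full theorem without using any of these results. After recalling the persistence map (Section 2), we establish one-sided semismoothness by an argument in one variable and draw two consequences from it (Section 3).

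- Taking the subgradient to be zero shows that there are finitely many critical values. This replaces the stratified Sard theorem.
- Moving the base point gives an inequality of convex type near each non-critical point (Proposition 3.5). This is the main simplification: the squared distance to one fixed point now decreases at *every* step until the loss has dropped. It replaces the chain rule and the differential inclusion in the first proof, and the averaging lemma in the second.

The theorem follows in Section 4. Semismoothness, the finiteness of critical values and the level-crossing argument are known, and they are credited and reproved where they occur.

¹ This account of [MGN87, EN98] is from memory. We do not know of Proposition 3.5 in that literature, but could not consult those texts.

## 2 Filtrations and the persistence map

In this section, we fix the notation, which follows [CCG+20]. Background on persistence can be found in [EH10].

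Let $K$ be a finite simplicial complex. Its *filtrations* form the set
$$\mathrm{Filt}_K=\{F\in\mathbb R^{|K|} : F_\tau\le F_\sigma \text{ whenever } \tau\subseteq\sigma\}.$$
A filtration preorders the simplices by their values. From this preorder alone, with a fixed rule for ties, the persistence algorithm produces $p$ pairs of simplices and $q$ unpaired simplices. Here $q$ is the sum of the Betti numbers of $K$, and $2p+q=|K|$.

The *persistence diagram* has a point $(F_\sigma,F_{\sigma'})$ for each pair $(\sigma,\sigma')$ and a point $(F_\sigma,+\infty)$ for each unpaired $\sigma$. Listing the points of each kind lexicographically and omitting the infinite coordinates defines
$$\mathrm{Pers}\colon \mathrm{Filt}_K\to(\mathbb R^2)^p\times\mathbb R^q=\mathbb R^{|K|}.$$

**Definition 2.1.** A *parametrized family of filtrations* is a map $\Phi\colon A\to\mathrm{Filt}_K$, where $A\subseteq\mathbb R^d$. A *function of persistence* is a map $E\colon(\mathbb R^2)^p\times\mathbb R^q\to\mathbb R$ that does not depend on the order of the $p$ points or of the $q$ numbers. The associated *loss* is $\mathcal L=E\circ\mathrm{Pers}\circ\Phi$.

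## 3 Subgradient inequalities for functions of persistence

In this section, we derive all the properties of the loss that the convergence proof needs.

### 3.1 Background on o-minimal geometry

Fix an o-minimal structure on the real field. This is a family of subsets of the spaces $\mathbb R^n$, called *definable*, that contains the semi-algebraic sets and is closed under Boolean operations, products and coordinate projections. In addition, every definable subset of $\mathbb R$ is a finite union of points and intervals.

A map is definable if its graph is. Any set described by a first-order formula in definable sets and maps is definable. We use two textbook facts [DM96, 4.1 and 4.5].

- **Monotonicity.** If $g$ is a definable real function on an open interval, then finitely many points cut the interval into open subintervals on each of which $g$ is $C^1$ and monotone (possibly constant).
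- **Choice.** If $S\subseteq\mathbb R\times\mathbb R^d$ is definable and $I$ is its projection to $\mathbb R$, then some definable map $\gamma\colon I\to\mathbb R^d$ satisfies $(t,\gamma(t))\in S$ for all $t\in I$.

The next observation and its proof are from [CCG+20]. It is the only step that involves persistence.

**Proposition 3.1.** *If $\Phi$ and $E$ are definable, then so is $\mathcal L$.*

*Proof.* The filtrations inducing a given preorder form a semi-algebraic set. On this set both the pairing and the lexicographic order of the diagram are fixed, so $\mathrm{Pers}$ is a fixed permutation of coordinates. There are finitely many preorders, so $\mathrm{Pers}$ is semi-algebraic. Compositions of definable maps are definable. ∎

### 3.2 Semismoothness and critical values

For the rest of Section 3, let $\mathcal L\colon A\to\mathbb R$ be any definable, locally Lipschitz function. Let $A^*$ be the set of interior points of $A$ where $\mathcal L$ is differentiable. The *Clarke subdifferential* at $x\in A$ is
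$$\partial\mathcal L(x)=\mathrm{Conv}\Big\{\lim_{i}\nabla\mathcal L(w_i) : w_i\in A^*,\ w_i\to x\Big\}.$$
A point $x$ is *critical* if $0\in\partial\mathcal L(x)$, and $\mathcal L(x)$ is then a *critical value*. The graphs of $\nabla\mathcal L$ and $\partial\mathcal L$ are definable, since derivatives and limits are given by first-order formulas, and convex combinations of $d+1$ points suffice.

**Remark 3.2.** Inequalities pass from gradients to subgradients. Let $U\subseteq\mathbb R^d$ be open, and let $\psi(x,y)$ be continuous on $A\times\mathbb R^d$ and convex in $y$. If $\psi(x,\nabla\mathcal L(x))\le0$ on $U\cap A^*$, then taking limits and convex combinations gives $\psi(x,y)\le 0$ for all $x\in U\cap A$ and $y\in\partial\mathcal L(x)$.

In particular, local Lipschitz constants bound the subgradients. So subgradients are bounded over compact subsets of $A$, and each $\partial\mathcal L(x)$ is compact, being the convex hull of a compact set.

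The following is one half of the semismoothness theorem of [BDL09]. As in [DD21], we select a curve parametrized by the distance to $a$. By Remark 3.2 we can take this curve in $A^*$, where the ordinary chain rule applies.

**Proposition 3.3.** *Let $a\in A$ and $\varepsilon>0$. For all $x\in A$ close enough to $a$ and all $y\in\partial\mathcal L(x)$,*
$$\mathcal L(x)-\mathcal L(a)\le\langle y,x-a\rangle+\varepsilon\|x-a\|. \tag{1}$$

*Proof.* By Remark 3.2, it suffices to treat $x\in A^*$ and $y=\nabla\mathcal L(x)$. Suppose that (1) fails at such points arbitrarily close to $a$. Their distances to $a$ form a definable set of positive numbers accumulating at $0$, which therefore contains an interval $(0,T)$.

By choice, there is a definable unit vector $u(t)$, $0<t<T$, such that $a+tu(t)$ lies in $A^*$ and violates (1). Put
$$h(t)=\frac{\mathcal L(a+tu(t))-\mathcal L(a)}{t},\qquad g(t)=\nabla\mathcal L(a+tu(t)),$$
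so that $h-\langle g,u\rangle>\varepsilon$. Shrink $T$ so that $h$ and the coordinates $u_1,\dots,u_d$ are $C^1$ and monotone, and so that $|h|$ and $\|g\|$ are bounded by a local Lipschitz constant $M$.

Differentiating $th(t)$ gives $h+th'=\langle g,u\rangle+t\langle g,u'\rangle$. Hence
$$\frac{\varepsilon}{t}<\langle g,u'\rangle-h'\le M\sum_{i=1}^d|u_i'|+|h'|.$$
The right side is integrable on $(0,T)$, because $h$ and the $u_i$ are bounded and monotone. The left side is not, a contradiction. ∎

The next statement is proved by stratification in [BDLS07, Corollary 9]. Following a curve of critical points is a familiar device (see, e.g., [Iof06]), and with (1) it gives the result at once.

**Corollary 3.4.** *The function $\mathcal L$ has finitely many critical values.*

*Proof.* Otherwise the definable set of critical values contains an open interval. On it, choose definably a critical point $\gamma(t)$ with $\mathcal L(\gamma(t))=t$. By monotonicity, $\gamma$ is differentiable at some $s$.

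Apply (1) with $a=\gamma(s)$, $x=\gamma(t)$ and $y=0$. It gives $t-s\le\varepsilon\|\gamma(t)-\gamma(s)\|$ for $t>s$ close to $s$. Thus $1\le\varepsilon\|\gamma'(s)\|$ for every $\varepsilon>0$, which is impossible. ∎

### 3.3 Moving the base point

A convex function satisfies $\langle y,x-b\rangle\ge\mathcal L(x)-\mathcal L(b)$ for $y\in\partial\mathcal L(x)$. This is why its subgradient steps approach any point $b$ of lower value. Near a non-critical point $a$, we obtain such an inequality for one well-chosen $b$, with $\mathcal L(b)$ replaced by a number smaller than $\mathcal L(a)$.

**Proposition 3.5.** *Let $a\in A$ be non-critical. For every small enough $r>0$, there are $\delta>0$ and $b\in\mathbb R^d$ with $\|b-a\|=r$ such that*
$$\langle y,x-b\rangle\ge\mathcal L(x)-\mathcal L(a)+2\delta \tag{2}$$
*for all $x\in A$ with $\|x-a\|\le4r$ and all $y\in\partial\mathcal L(x)$.*

*Proof.* The compact convex set $\partial\mathcal L(a)$ does not contain $0$. So there are a unit vector $v$ and $\varepsilon>0$ with $\langle y,v\rangle>6\varepsilon$ for all $y\in\partial\mathcal L(a)$.

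The gradients are bounded near $a$, and their limits at $a$ lie in $\partial\mathcal L(a)$. Hence $\langle y,v\rangle\ge6\varepsilon$ for all gradients $y$ at points near $a$, and by Remark 3.2 for all subgradients there.

Take $r$ so small that this bound and (1) both hold when $\|x-a\|\le 4r$. Set $b=a-rv$ and $\delta=r\varepsilon$. Then
$$\langle y,x-b\rangle=\langle y,x-a\rangle+r\langle y,v\rangle\ge\mathcal L(x)-\mathcal L(a)-4r\varepsilon+6r\varepsilon. \qquad ∎$$

## 4 Minimization of functions of persistence

In this section, we deduce the convergence theorem from Corollary 3.4 and Proposition 3.5.

### 4.1 Stochastic subgradient descent

Given learning rates $\alpha_k$ and random vectors $\zeta_k$, the algorithm is
$$x_{k+1}=x_k-\alpha_k(y_k+\zeta_k),\qquad y_k\in\partial\mathcal L(x_k),\quad k\ge1. \tag{3}$$
Write $\mathcal F_k=\sigma(x_j,y_j,\zeta_j : j<k)$. The assumptions are those of [CCG+20]:

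1. $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
2. The sequence $(x_k)$ is almost surely bounded.
3. For some function $\kappa\colon\mathbb R^d\to\mathbb R$ that is bounded on bounded sets, almost surely and for all $k$,
$$\mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\zeta_k\|^2\mid\mathcal F_k]\le\kappa(x_k).$$

The iterates and their limit points are understood to lie in the domain $A$. For limit points this is automatic when $A$ is closed, in particular when $A=\mathbb R^d$ as in [DDKL20]. In general it is implicit in calling them critical, and the statement is false without it (see Appendix).

**Theorem 4.1** ([CCG+20, Theorem 4.2]). *Let $\Phi\colon A\to\mathrm{Filt}_K$ be a parametrized family of filtrations and $E$ a function of persistence, both definable in the same o-minimal structure. Suppose that $\mathcal L=E\circ\mathrm{Pers}\circ\Phi$ is locally Lipschitz and that Assumptions 1–3 hold. Then, almost surely, $(\mathcal L(x_k))_k$ converges and every limit point of $(x_k)_k$ is critical for $\mathcal L$.*

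### 4.2 Proof of the convergence theorem

By Proposition 3.1, the results of Section 3 apply to $\mathcal L$.

**Removing the noise.** This step is standard; compare [DDKL20, Lemma 4.1] and [Rus19, Lemma 4.1]. Recall that a series of martingale differences with summable second moments converges almost surely [Wil91, Section 12.1].

For $k\ge2$, the point $x_k$ is $\mathcal F_k$-measurable. So for each integer $N$, the vectors $\alpha_k\zeta_k\mathbf 1_{\{\|x_k\|\le N\}}$, $k\ge 2$, are martingale differences. Their second moments are at most $\alpha_k^2\sup_{\|x\|\le N}\kappa(x)$, so their series converges almost surely. By Assumption 2, almost surely some $N$ makes all the indicators equal to $1$. Hence $\sum_k\alpha_k\zeta_k$ converges almost surely.

Fix an outcome for which this series converges and $(x_k)$ stays in a compact subset of $A$. The rest of the proof is deterministic. The sequences $(y_k)$ and $(\mathcal L(x_k))$ are bounded, and $x_{k+1}-x_k\to0$. Put
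$$e_k=\sum_{j\ge k}\alpha_j\zeta_j,\qquad z_k=x_k-e_k,\qquad \eta_k=\langle y_k,e_k\rangle+\tfrac12\alpha_k\|y_k\|^2.$$
Then $e_k\to0$, $\eta_k\to0$ and $z_{k+1}=z_k-\alpha_ky_k$. Expanding the square, as in the convex theory [Sho85], gives for every $b\in\mathbb R^d$
$$\|z_{k+1}-b\|^2=\|z_k-b\|^2-2\alpha_k\big(\langle y_k,x_k-b\rangle-\eta_k\big). \tag{4}$$

**Descent near a non-critical point.** Late iterates that come close to a non-critical point must lower the loss before they move away.

**Lemma 4.2.** *Let $a,r,\delta,b$ be as in Proposition 3.5. For every large enough $i$ with $\|x_i-a\|\le r/2$, there is $j\ge i$ such that*
$$\mathcal L(x_j)<\mathcal L(a)-\delta\qquad\text{and}\qquad\|x_k-a\|\le4r\quad\text{for } i\le k\le j.$$

*Proof.* Take $i$ so large that $\|e_k\|\le r/2$ and $\eta_k\le\delta/2$ for all $k\ge i$. Then $\|z_i-b\|\le r/2+r/2+r=2r$.

Whenever $k\ge i$ and $\|z_k-b\|\le2r$, we have $\|x_k-a\|\le r/2+2r+r\le4r$. If also $\mathcal L(x_k)\ge\mathcal L(a)-\delta$, then (2) gives $\langle y_k,x_k-b\rangle\ge\delta$, and (4) gives
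$$\|z_{k+1}-b\|^2\le\|z_k-b\|^2-\delta\alpha_k. \tag{5}$$
By induction, $\|z_k-b\|\le2r$ and $\|x_k-a\|\le4r$ up to and including the first index $j\ge i$ with $\mathcal L(x_j)<\mathcal L(a)-\delta$. Such an index exists, since otherwise summing (5) would contradict $\sum_k\alpha_k=\infty$. ∎

**Convergence of the loss.** We use the classical level-crossing argument; see [Nur79] and [DDKL20, Section 3.3]. Suppose that $(\mathcal L(x_k))$ does not converge. By Corollary 3.4, there are numbers
$$\liminf_k\mathcal L(x_k)<c<c'<\limsup_k\mathcal L(x_k)$$
such that $c$ is not a critical value.

The loss passes infinitely often from below $c$ to above $c'$. Taking the last value below $c$ in each passage, we find indices $i_n\le j_n$ with $i_n\to\infty$ and
$$\mathcal L(x_{i_n-1})<c,\qquad \mathcal L(x_k)\ge c\ \text{ for } i_n\le k\le j_n,\qquad \mathcal L(x_{j_n})>c'.$$
Pass to a subsequence along which $x_{i_n}\to a\in A$. Then also $x_{i_n-1}\to a$, so $\mathcal L(a)=c$ and $a$ is not critical.

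Choose $r$ in Proposition 3.5 so small that $\mathcal L<c'$ at all points of $A$ within distance $4r$ of $a$. For large $n$, Lemma 4.2 gives $j\ge i_n$ such that $\mathcal L(x_j)<c$ and such that $\mathcal L(x_k)<c'$ for $i_n\le k\le j$. The first property forces $j>j_n$, and the second forces $j<j_n$. This contradiction shows that $(\mathcal L(x_k))$ converges.

**Criticality of the limit points.** Let $a$ be a limit point of $(x_k)$. By continuity and the previous step, $\mathcal L(x_k)\to\mathcal L(a)$. If $a$ were not critical, Lemma 4.2 would give a fixed $\delta>0$ and arbitrarily large indices $j$ with $\mathcal L(x_j)<\mathcal L(a)-\delta$. Hence $a$ is critical, and Theorem 4.1 is proved. ∎

## 5 Conclusion

The convergence theorem for persistence-based losses follows from the one-sided estimate (1), used twice. With a zero subgradient, it shows that the critical values are finite in number. With a displaced base point, it makes a squared distance decrease along the denoised iterates. Persistence enters only through definability, so the same proof covers every definable, locally Lipschitz function. Randomness enters only through the convergence of $\sum_k\alpha_k\zeta_k$. Given that convergence, nonnegative learning rates need only satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

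## Appendix: Remarks about the domain in Theorem 4.1

**Limit points outside $A$.** The convention of Section 4.1 cannot simply be dropped. Let $K$ be a single vertex, $E$ the identity, $A=\mathbb R\setminus\{0\}$ and $\Phi(x)=\log|x|$. The loss is locally Lipschitz on $A$, and it is definable by [Wil96]. Take
$$\zeta_k=0,\qquad \alpha_k=\frac1k+\frac1{\sqrt{k(k+1)}},\qquad x_k=\frac{(-1)^k}{\sqrt k}.$$
Then (3) and Assumptions 1–3 hold, but $x_k\to0\notin A$ and $\mathcal L(x_k)\to-\infty$.

If $\mathcal L$ is Lipschitz on bounded subsets of $A$, no convention on limit points is needed. Extend $\mathcal L$ by continuity to the closure of $A$, and define $\partial\mathcal L$ there using the same set $A^*$. The extension is definable and locally Lipschitz, and the proof applies unchanged.

**Domains of lower dimension.** When $A$ has empty interior, one may take $A^*$ to be a finite disjoint union of definable $C^1$ submanifolds of $A$ on which $\mathcal L$ is differentiable, and use gradients along these manifolds. Such gradients are definable and bounded by the local Lipschitz constants. For small $t$, the curve in Proposition 3.3 stays in one of the manifolds, so the chain rule still applies. No other property of gradients was used, so the theorem holds under this reading as well.
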